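# Computational Hardness of Standard and Distributionally Robust Reinforcement Learning under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with linear representations, standard and distributionally robust value iteration both rely on linear Bellman completeness: the Bellman operator maps linear action-value functions to linear ones. Whether this property alone permits learning in polynomial time has been open. This paper shows that it does not, under standard complexity assumptions.

An online learner whose running time is polynomial in the dimension, the horizon and the number of actions would learn logarithmically sparse parities with noise in polynomial time. If actions are accessed through an argmax oracle, a polynomial-time learner would imply $\mathsf{NP}=\mathsf{RP}$. More precisely, an efficient learner needs $B^{1-o(1)}$ episodes, where $B$ is the coefficient bound assumed by existing efficient algorithms, although $B$ is statistically irrelevant.

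For offline RL, we show that robustness creates a separate barrier. Learning is NP-hard at every fixed positive uncertainty level, even with bounded coefficients, a known nominal kernel and partial coverage.

## 1 Introduction

In reinforcement learning (RL), a policy is often deployed in an environment that differs from the one that produced its training data. *Distributionally robust RL* addresses this by optimizing the worst-case return over an uncertainty set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). In large state spaces it has to be combined with function approximation. Wang, Shi and Chi (2024) showed that this can be done sample-efficiently from offline data in robust linear Markov decision processes (MDPs).

Their analysis starts from the linearity of the robust Bellman operator. In a linear MDP, the backup of *every* function is linear. Least-squares value iteration is well specified under a much weaker condition, *linear Bellman completeness*, which asks this only of the greedy values of linear functions. Without uncertainty, this condition suffices to learn from polynomially many episodes (Zanette et al., 2020).

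Computation is less well understood. Golowich and Moitra (2024a) asked whether a linear Bellman complete MDP can be learned in time $\mathrm{poly}(d,H,|\mathcal A|,1/\epsilon)$, where $d$ is the feature dimension, $H$ the horizon, $\mathcal A$ the action set and $\epsilon$ the accuracy. Their algorithm for constantly many actions, and the recent algorithm of Fan (2026) for arbitrary finite action sets, both depend polynomially on one more parameter: a bound $B$ on the coefficients of bounded linear functions.

Wu et al. (2024) and Mhammedi, Rakhlin and Okolo (2026) argue that this bound is restrictive, and they remove it for deterministic transitions. For stochastic transitions, and for robust MDPs, the following question remains:

> *Does linearity of the Bellman operator suffice for computationally efficient RL, with or without distributional robustness?*

### 1.1 Main contribution

We answer this question negatively. All our instances satisfy completeness exactly, at every state, and the learner is given circuits for the feature map.

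- **Online RL with polynomially many actions.** An efficient learner that uses $B^{1-\xi}$ episodes, for any fixed $\xi>0$ and up to polynomial factors in the other parameters, would learn sparse parities with noise (cf. Theorem 1). The question of Golowich and Moitra therefore has a negative answer once the coefficient bound is dropped (cf. Corollary 1).

- **Online RL with an argmax oracle.** For large action sets, the same conclusion holds assuming only $\mathsf{NP}\ne\mathsf{RP}$ (cf. Theorem 2). Hence the guarantee of Mhammedi et al. (2026) cannot be extended to stochastic transitions.

- **Offline robust RL.** For KL, $\chi^2$ and support-preserving total variation (TV) balls of any fixed positive radius, learning under partial coverage is NP-hard even when $B$ is polynomial (cf. Theorem 3). The problem is statistically easy (cf. Proposition 1), and its non-robust counterpart is solvable in polynomial time.

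Table 1 places these results among earlier ones.

| Work | Setting | Further conditions | Conclusion |
|---|---|---|---|
| Golowich and Moitra (2024a) | online | polynomial $B$, constantly many actions | polynomial time |
| Fan (2026) | online | polynomial $B$ | polynomial time |
| Mhammedi et al. (2026) | online, argmax oracle | deterministic transitions | polynomial time |
| **Theorem 1** | online | none | as hard as sparse parity |
| **Theorem 2** | online, argmax oracle | none | NP-hard |
| Golowich and Moitra (2024b) | offline | polynomial $B$, partial coverage | polynomial time |
| **Theorem 3** | offline, robust | polynomial $B$, partial coverage, known nominal kernel | NP-hard |

*Table 1: Computational complexity of RL under linear Bellman completeness. NP-hardness is under randomized reductions.*

### 1.2 Related works

**Distributionally robust RL with linear representations.** Ma et al. (2022), Blanchet et al. (2023), Wang, Shi and Chi (2024) and Liu and Xu (2024) study the sample complexity of offline learning in $d$-rectangular robust linear MDPs. Our instances are not of that form, so there is no conflict with their guarantees. Robust planning is NP-hard for non-rectangular uncertainty sets (Wiesemann et al., 2013), and several variants of robust linear bandits are NP-hard (Kosoy and Pathak, 2026). In Theorem 3 the uncertainty set is rectangular, and planning with known rewards is easy.

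**Lower bounds for linear function approximation.** If only the optimal value functions are linear, RL can be hard statistically (Weisz et al., 2021; Wang, Wang and Kakade, 2021) or computationally (Kane et al., 2022). Those instances do not establish hardness under completeness, which constrains the backup in every direction. Golowich, Moitra and Rohatgi (2024) use noisy parities to separate exploration from regression in block MDPs, where the representation is unknown.

**Ideas used from earlier work.** Letting uninformed trajectories die out geometrically is a device from the realizability lower bounds above. Treating the actions at a state as a polytope follows Golowich and Moitra (2024a). The correlation between disjunctions and parities is classical in agnostic learning (see Feldman and Kothari, 2015). Hiding one $k$-set among all $k$-sets is the device behind matroid oracle lower bounds (Jensen and Korte, 1982). Theorem 3 encodes a polytope containment problem (cf. Freund and Orlin, 1985). The new ingredient is the use of Lemma 1 to obtain exact completeness while hiding the useful directions.

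**Notation.** We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$. The standard basis vectors are $e_1,e_2,\dots$, and we set $e_0=0$ and $\theta_0=0$ for $\theta\in\mathbb R^m$. The indicator vector of a set $I$ is $\mathbf 1_I$. For a finite set $F$ of vectors, $M_F(\theta)=\max_{f\in F}f^\top\theta$. Sums of sets are Minkowski sums, so $M_{aF+bF'}=aM_F+bM_{F'}$ for $a,b\ge0$.

## 2 Problem Setup

**Robust MDPs.** We consider finite MDPs with horizon $H$, nominal kernel $P^0$, deterministic rewards $r_h\in[0,1]$ and a fixed initial distribution. The uncertainty set is
$$\mathcal P^\rho(P^0)=\bigotimes_{h,s,a}\mathcal P^\rho_{h,s,a},\qquad \mathcal P^\rho_{h,s,a}=\{P\ll P^0_{h,s,a}: D(P\,\|\,P^0_{h,s,a})\le\rho\},$$
where $D$ is the TV, KL or $\chi^2$ divergence. The robust value $V^{\pi,\rho}$ is the infimum of the expected return of $\pi$ over $\mathcal P^\rho(P^0)$. We write $V^{\star,\rho}=\max_\pi V^{\pi,\rho}$, and call $\pi$ *$\epsilon$-optimal* if $V^{\star,\rho}-V^{\pi,\rho}\le\epsilon$. Standard RL is the case $\rho=0$.

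**Assumption 1 (Linear Bellman completeness).** There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|_2\le1$, and $r_h=\phi_h^\top\theta^{\mathrm r}_h$ with $\|\theta^{\mathrm r}_h\|_2\le\sqrt d$. For every $h<H$ and $\theta\in\mathbb R^d$, there is $w\in\mathbb R^d$ such that
$$\inf_{P\in\mathcal P^\rho_{h,s,a}}\mathbb E_{s'\sim P}\Big[\max_{a'}\phi_{h+1}(s',a')^\top\theta\Big]=\phi_h(s,a)^\top w\qquad\text{for all }(s,a).$$

**Assumption 2 (Coefficient bound).** For every $h$, if $\max_{s,a}|\phi_h(s,a)^\top\theta|\le1$, then $\|\theta\|_2\le B$.

For $\rho=0$, the sample complexity does not depend on $B$. A learner with unlimited time can put the symmetric convex hull of the features in John position, which gives $B\le\sqrt d$, and then apply Zanette et al. (2020).

**Access model.** States and actions are bit strings. The learner receives $d$, $H$, $B$ and Boolean circuits that compute the features exactly as rationals. Let $L$ be the total size of these circuits plus $d+H$. An *online* learner runs episodes from the initial distribution. An *offline* learner receives independent trajectories of a possibly mixed behavior policy $\pi^{\mathrm b}$ under $P^0$.

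**Learning goal.** The learner must output an $\epsilon$-optimal policy with probability at least $0.9$. The policy may be randomized, and it must be executable within the learner's time bound.

**Sparse parity with noise.** In the $(n,\ell,\delta)$-sparse parity problem, the task is to find an unknown set $I^\star\subseteq[n]$ of size $\ell\ge1$ from independent examples. Each example is a uniform string in $\{0,1\}^n$ together with a label. The label equals the parity of the bits in $I^\star$, flipped independently with probability $(1-\delta)/2$.

For $\ell=O(\log n)$, the best known algorithms take time $n^{\Omega(\ell)}$ (Valiant, 2015). An algorithm with running time $\mathrm{poly}(n,2^\ell,1/\delta)$ would learn DNF formulas and $O(\log n)$-juntas in polynomial time under the uniform distribution (Feldman et al., 2009).

## 3 Hard Instances and Lower Bounds for Online RL

Throughout this section $\rho=0$. The *menu* of a state is the set of feature vectors of its actions, up to a common scaling. Completeness says that the expectation of $M_{\text{next menu}}(\theta)$ is linear in the vector just chosen, for every $\theta$.

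### 3.1 Two presentations of the same expected maximum

Fix $2\le k<m$ and a *key* $G\subset[m]$ of size $k$. Let $u=\mathbf 1_G$ and $g=\min G$. For nonempty $J\subseteq\{0\}\cup([m]\setminus G)$, define
$$Z_J=\{e_g-e_i+e_j: i\in G,\ j\in J\},\qquad Z_J^+=Z_J\cup\{e_g\}.$$
The functional $u$ vanishes on $Z_J$ and equals $1$ at $e_g$.

We use two families of menus $F^\lambda$, $\lambda\in[0,1]$. Each comes with a constant $c$, a distribution of $J$, and a set $\mathcal V$ of vectors that does not depend on $G$.

**Parity family.** Given $\delta\in(0,1]$, draw $S\subseteq[m]$ from
$$\mu_G^\lambda(S)=2^{-m}\big(1-\lambda\delta(-1)^{|S\cap G|}\big),$$
and let $F^\lambda=\{e_j:j\in S\cup\{0\}\}$. Here $c=\delta2^{-k}$ and $\mathcal V=\{e_0,\dots,e_m\}$. The set $J$ consists of $0$ and a uniformly random subset of $[m]\setminus G$.

**Subset family.** Let $c=1/k$, $J=[m]\setminus G$ and $\mathcal V=\{\mathbf 1_I/k:|I|=k\}$. The menu is deterministic:
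$$F^\lambda=\big(\mathcal V\setminus\{\mathbf 1_G/k\}\big)\cup\big\{\big(\mathbf 1_G+(1-\lambda)(e_j-e_i)\big)/k:\ i\in G,\ j\in J\big\}.$$

**Lemma 1.** *For both families, all $\lambda\in[0,1]$ and all $\theta\in\mathbb R^m$,*
$$\mathbb E M_{F^\lambda}(\theta)+c\lambda\,\mathbb E M_{Z_J}(\theta)=\mathbb E M_{F^0}(\theta)+c\lambda\,\mathbb E M_{Z_J^+}(\theta).\tag{1}$$
*Every $f\in F^\lambda$ satisfies $\|f\|_1\le1$ and $u^\top f\in[0,1]$. Moreover, $p_0:=\mathbb E M_{F^0}(u)\ge1/2$.*

The proof is in Appendix A. The two sides of (1) play different roles. On the left, $F^\lambda$ hides the key, and $Z_J$ can be placed in a rare event without affecting the direction $u$. The right side reveals the key, but it is realized by menus for every $\lambda\ge0$.

### 3.2 The hard MDP

Fix a family, an integer $T$, keys $G_1,\dots,G_T$, and rationals $0<\eta\le\gamma\le1/2$. Set
$$q=1-\gamma,\qquad \tau=\frac{cq}{1-q^2}\ge\frac c{4\gamma},\qquad H=T+1,\qquad d=1+mT.$$
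Write vectors in $\mathbb R^d$ as $v=(y,x)$, where $y\in\mathbb R$ and $x$ has blocks $x_1,\dots,x_T\in\mathbb R^m$. Define
$$z_t(v)=\sum_{j\le t}q^{t-j}\mathbf 1_{G_j}^\top x_j,\qquad \lambda_t(v)=z_t(v)/\tau.$$
A vector is *plain* at step $t$ if $y=1$, its first $t$ blocks lie in $\mathcal V$, and its other blocks vanish.

There are three main kinds of states:

- A *null* state has menu $\{0\}$.
- A *public* state is described by the previously chosen plain vector and, in the parity family, by the set $S$.
- The description of a *keyed* state contains all the keys.

The initial state is public, with menu $(1,0)+F^0$, where $F^0$ uses key $G_1$ and lies in block 1.

Suppose $v=(y,x)$ is chosen at step $t<T$, and let $\lambda=\lambda_t(v)$. In the following rules, all sets use key $G_{t+1}$ and lie in block $t+1$.

- **(R0)** If $v=0$, move to a null state.
- **(R1)** If $v$ is plain and $\lambda\le1$, move
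  - with probability $q$ to a public state with menu $v+F^\lambda$;
  - with probability $\eta$ to a keyed state with menu $(qc\lambda/\eta)Z_J$ (the *rare branch*);
  - otherwise to a null state.
- **(R2)** In all other cases, move to a keyed state with menu $q\,(v+yF^0+c\lambda Z_J^+)$.

After $v$ is chosen at step $T$, the process moves to a *goal* state with probability $\gamma z_T(v)/2$, and to a null state otherwise. The goal has reward $1$ and feature $(1,0)$. All other rewards are zero. At steps $t\le T$, the features are the menu vectors multiplied by $\sigma=(1+13T+3/\eta)^{-1}$.

A learner that does not know the keys keeps $z_t$ small. It stays under (R1), and its episodes die at rate $\gamma$. An agent that knows the keys drives $\lambda$ above $1$ and enters (R2), where the gain $c\lambda$ offsets the decay. The rare branch makes both rules obey the same linear formula.

A *verifier* is a circuit that accepts $(t,I)$ exactly when $I=G_t$. For the subset family, we also require it to output all the keys when it accepts. Appendix B.1 completes the description of the state space and proves the following.

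**Lemma 2.** *Suppose $q^T\le1/5$. The MDP above has these properties.*

1. *It satisfies Assumption 1 with $\|\theta_h^{\mathrm r}\|_2\le1$, and Assumption 2 with $B=2\sqrt d/\sigma$.*
2. *Its optimal value is at least $1/5$.*
3. *Its feature circuits can be built in polynomial time from the parameters and a verifier alone.*
4. *In the parity family, $|\mathcal A|\le(m+1)(km+1)$. In the subset family, $\arg\max_a\phi_h(s,a)^\top\theta$ can be computed in polynomial time from the verifier.*

### 3.3 Lower bounds

#### 3.3.1 The case of polynomially many actions

**Theorem 1.** *Fix $\xi\in(0,1]$. Suppose an online learner finds a $0.1$-optimal policy in every MDP satisfying Assumptions 1 and 2 with $\rho=0$, using*
$$\mathrm{poly}(L,|\mathcal A|)\cdot B^{1-\xi}\ \text{episodes}\qquad\text{and}\qquad \mathrm{poly}(L,|\mathcal A|,B)\ \text{time}.$$
*Then $(n,\ell,\delta)$-sparse parity can be solved in randomized time $\mathrm{poly}(n,2^\ell,1/\delta)$.*

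The proof is in Appendix B.3. Taking $\xi=1$ gives the answer to the question of Golowich and Moitra.

**Corollary 1.** *Suppose $(n,\lceil\log_2n\rceil,1/2)$-sparse parity has no polynomial-time algorithm. Then no online learner for linear Bellman complete MDPs uses only $\mathrm{poly}(d,H,|\mathcal A|,1/\epsilon)$ episodes, feature evaluations and time. This holds even for $\epsilon=0.1$ and known rewards.*

Theorem 1 also shows that the polynomial dependence on $B$ in efficient algorithms is necessary. Even a learner that is allowed $\mathrm{poly}(B)$ time needs nearly $B$ episodes.

#### 3.3.2 The case of an argmax oracle

For linear MDPs, and for Bellman complete MDPs with deterministic transitions, large action sets are handled through oracles that maximize over actions. Suppose now that the learner is also given an oracle for $\arg\max_a\phi_h(s,a)^\top\theta$.

**Theorem 2.** *Fix $\xi\in(0,1]$. Suppose such a learner finds a $0.1$-optimal policy in every MDP satisfying Assumptions 1 and 2 with $\rho=0$, using $\mathrm{poly}(L)\cdot B^{1-\xi}$ episodes and $\mathrm{poly}(L,B)$ time. Then $\mathsf{NP}=\mathsf{RP}$.*

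The proof is in Appendix B.4.

## 4 The Computational Price of Robustness in Offline RL

The previous barrier disappears when $B$ is small. Robustness introduces another one, which persists for small $B$. We use a matrix form of the robust partial coverage conditions of Blanchet et al. (2023) and Wang, Shi and Chi (2024).

**Assumption 3 (Robust partial coverage).** There is a deterministic optimal robust policy $\pi^\star$ such that, for all $h$ and all $P\in\mathcal P^\rho(P^0)$,
$$\mathbb E_{\pi^\star,P}[\phi_h\phi_h^\top]\preceq C\,\mathbb E_{\pi^{\mathrm b},P^0}[\phi_h\phi_h^\top].$$

We let the learner know $P^0$, through a circuit counted in $L$, so that only the rewards are unknown. Few samples are then needed.

**Proposition 1.** *Under Assumptions 1 and 3, with $P^0$ known, $K$ trajectories suffice to output $\widehat\pi$ with $\mathbb E[V^{\star,\rho}-V^{\widehat\pi,\rho}]\le2dH\sqrt{C/K}$.*

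**Theorem 3.** *Fix one of the three divergences and any $\rho>0$. There is a constant $\epsilon>0$ with the following property. Suppose an offline learner that knows $P^0$ finds an $\epsilon$-optimal robust policy under Assumptions 1–3, using $\mathrm{poly}(L,|\mathcal A|,B,C)$ trajectories and time. Then $\mathsf{NP}=\mathsf{RP}$.*

Both proofs are in Appendix C. For $\rho=0$, Golowich and Moitra (2024b) give a polynomial-time algorithm even when $P^0$ is unknown. With uncertainty, the learner must decide whether it can stay within the covered directions against *every* perturbation, and this is a polytope containment problem.

## 5 Conclusion

Linear Bellman completeness does not by itself make RL computationally tractable. Efficient online learning needs a coefficient bound and pays for it in episodes. Offline robust learning is hard even with such a bound.

Two cases remain open. The instances of Theorem 1 have polynomially many actions, and we do not know whether $B$ can be removed when there are constantly many. Theorem 3 uses uncertainty sets that preserve the nominal support, so it does not cover TV balls that allow the support to change.

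## A Proof of Lemma 1

Let $\Delta_J=\min_{i\in G}\theta_i-\max_{j\in J}\theta_j$. Then $M_{Z_J}(\theta)=\theta_g-\Delta_J$, so $M_{Z_J^+}(\theta)-M_{Z_J}(\theta)=(\Delta_J)_+$. Identity (1) is therefore equivalent to
$$\mathbb E M_{F^\lambda}(\theta)-\mathbb E M_{F^0}(\theta)=c\lambda\,\mathbb E(\Delta_J)_+.\tag{2}$$

**Parity family.** Write $S\cup\{0\}=I\cup J$ with $I=S\cap G$. The left side of (2) equals
$$-\lambda\delta2^{-k}\,\mathbb E_J\sum_{I\subseteq G}(-1)^{|I|}\max_{j\in I\cup J}\theta_j .$$
Put $b=\max_{j\in J}\theta_j$ and $G(s)=\{i\in G:\theta_i>s\}$. Then
$$\max_{j\in I\cup J}\theta_j=b+\int_b^\infty\mathbb 1\{I\cap G(s)\ne\emptyset\}\,ds .$$
Since $\sum_{I\subseteq G}(-1)^{|I|}=0$, the term $b$ cancels, and
$$\sum_{I\subseteq G}(-1)^{|I|}\mathbb 1\{I\cap G(s)\ne\emptyset\}=-\sum_{I\subseteq G\setminus G(s)}(-1)^{|I|}=-\mathbb 1\{G(s)=G\}.$$
Integrating over $s\ge b$ gives $-(\Delta_J)_+$, which proves (2).

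**Subset family.** The best vector in the second part of $F^\lambda$ has value $(\mathbf 1_G^\top\theta-(1-\lambda)\Delta_J)/k$. The best single swap of $G$ has value $(\mathbf 1_G^\top\theta-\Delta_J)/k$.

If $\Delta_J\le0$, the swap is at least as good, so $M_{F^\lambda}=M_{F^0}$. If $\Delta_J>0$, the swap is optimal among all $I\ne G$, so $M_{F^\lambda}-M_{F^0}=\lambda\Delta_J/k$. This proves (2).

In both families, the vectors of $F^\lambda$ are nonnegative with coordinate sum at most one. Finally, $p_0=1-2^{-k}$ for the parity family and $p_0=1-1/k$ for the subset family. ∎

## B Analysis for Online RL

### B.1 Proof of Lemma 2

**Step 1: an invariant.** Each menu vector produced by (R1) or (R2) is an affine function of $v$. Its coefficients have a common denominator $Q$ with polynomially many bits, which we take to be divisible by $k$.

Call $v$ *admissible* at step $t$ if it lies in $Q^{-t}\mathbb Z^d$, its blocks after $t$ vanish, and
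$$0\le y\le1,\qquad z_t(v)\ge0,\qquad \gamma z_t(v)+qy\le2,\qquad \|x\|_1\le13t+3/\eta .$$

Vectors of a public menu have $y=1$, $0\le z_t\le1/\gamma$ and $\|x\|_1\le t$. Vectors of the rare branch have $y=z_t=0$ and $\|x\|_1\le3/\eta$. Both kinds are admissible.

For (R2), let $v$ be admissible and write $z=z_t(v)$. The definition of $\tau$ gives
$$qc\lambda=(1-q^2)z\le 2\gamma z\le4.\tag{3}$$
By Lemma 1, every vector $v'=(y',x')$ of the new menu satisfies $y'=qy$ and
$$0\le z_{t+1}(v')\le q(qz+y+c\lambda)=z+qy.$$
Hence $\gamma z_{t+1}(v')+qy'\le\gamma z+qy\le2$. Also $\|x'\|_1\le\|x\|_1+1+3qc\lambda\le\|x\|_1+13$. So $v'$ is admissible.

Admissibility implies $\|\sigma v\|_2\le1$, and it implies that the goal probability lies in $[0,1]$.

**Step 2: the state space and the circuits.** States are strings of a fixed polynomial length.

At step $t+1\le T$, every vector $v$ that is plain at step $t$ describes a public state, together with any $S$ in the parity family. Its menu is $v+\{e_j:j\in S\cup\{0\}\}$ in the parity family and $v+F^{\min\{\lambda_t(v),1\}}$ in the subset family.

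A keyed state lists claimed keys, a parent vector $v$, the rule applied, and the random sets drawn. It is valid if the verifier accepts every key, $v$ is admissible, and the listed transition is possible from $v$. Strings that describe no valid state are null states. By Step 1, every menu consists of admissible vectors.

We also add unreachable *probe* states. At steps $t\le T$ they have the singleton menus $\{(1,0)\}$ and $\{(1,e)\}$, for each basis vector $e\in\mathbb R^{mT}$. Blocks after $t$ are erased before the transition rule is applied. At step $H$ the probes have features $(0,e)$.

If $|\phi_h^\top\theta|\le1$ everywhere, the probes and the goal force every coordinate of $\theta$ to be at most $2/\sigma$ in absolute value. This gives Assumption 2.

The features of a keyed state can be computed from its description, once the verifier has checked the keys. In the parity family, public menus do not involve the keys. Every menu has at most $(m+1)(km+1)$ elements, which we index by actions with repetitions.

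In the subset family, an action is a tuple $(I,i,j,i',j')$. The circuit tests whether $I$ is the current key. If it is not, the action selects $\mathbf 1_I/k$. If it is, the circuit obtains all the keys, computes $\lambda$, and selects the vector of $F^\lambda$ indexed by $(i,j)$. The pair $(i',j')$ indexes $Z_J$ or $Z_J^+$ when needed. Malformed actions are read as a fixed well-formed one.

To maximize over $F^\lambda$, let $I$ consist of the $k$ largest coordinates of $\theta$, let $i$ be the smallest of them, and let $j$ be the largest remaining one. Minkowski sums are maximized term by term. This proves parts 3 and 4.

**Step 3: completeness.** Fix $\theta\in\mathbb R^d$, and let $\vartheta$ be its block $t+1$. We claim that, for every admissible $v$ and $t<T$,
$$\mathbb E\big[M_{\text{next menu}}(\theta)\mid v\big]=q\Big(v^\top\theta+y\,\mathbb E M_{F^0}(\vartheta)+c\lambda_t(v)\,\mathbb E M_{Z_J^+}(\vartheta)\Big).\tag{4}$$
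This is immediate under (R0) and (R2), since $y,\lambda\ge0$. Under (R1) the left side is
$$q\big(v^\top\theta+\mathbb E M_{F^\lambda}(\vartheta)\big)+\eta\cdot\frac{qc\lambda}{\eta}\,\mathbb E M_{Z_J}(\vartheta),$$
and (4) follows from (1) with $y=1$.

The right side of (4), composed with the erasure of later blocks, is one linear function of $v$. At step $T$, the backup is $\gamma z_T(v)/2$ times the first coordinate of $\theta$, which is also linear. The reward parameter is $(1,0)$ at step $H$ and zero before. This proves part 1.

**Step 4: the optimal value.** Consider the policy that maximizes $z_t$ over the menu at each step. Apply (4) to the linear functional $z_{t+1}$ and use (3). This gives
$$\mathbb E[z_{t+1}\mid v]=q(qz_t+p_0y+c\lambda)=z_t+qp_0y.$$
The coordinate $y$ is constant on each menu, and its expectation at step $t$ is $q^{t-1}$. Since $\mathbb Ez_1=p_0$, we get $\mathbb Ez_T=p_0(1-q^T)/\gamma$. The value of this policy is $p_0(1-q^T)/2\ge1/5$. ∎

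### B.2 A step shared by both reductions

Both reductions have a size parameter $N$, which we may assume is large. They take $T=N/\gamma$, with $m$, $1/\gamma$ and the verifier size polynomial in $N$. Rational probabilities can be sampled with exponentially small error, which we ignore.

**Choosing $\eta$.** For $2^{-N}\le\eta\le\gamma$, we have $L\le\mathrm{poly}(N)$ and $B\le\mathrm{poly}(N)/\eta$, with polynomials independent of $\eta$. Run the learner, and then run its output policy for one more episode. The total number of episodes is at most $K=\mathrm{poly}(N)\,\eta^{\xi-1}$.

Choose $\eta=N^{-C_0}$, with the constant $C_0$ large enough that $KT\eta\le0.01$. Then $K$ and the running time are polynomial in $N$. In every simulation, we stop the learner if it exceeds these budgets.

**The truncated game.** An *exit* occurs when the learner, at a public state at some step $t<T$, chooses a vector that is not plain or that has $\lambda_t>1$. In the *truncated game*, the rare branch leads to a null state instead of a keyed state.

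Couple this game with the true MDP until the first of three events:

1. the rare branch is drawn;
2. an episode is at a public state at step $T$;
3. an exit occurs.

The goal cannot be reached before one of these events. By Lemma 2, a $0.1$-optimal policy has value at least $0.1$, so the goal is reached with probability at least $0.09$. Event 1 comes first with probability at most $KT\eta\le0.01$. Event 2 comes first with probability at most $Kq^{T-1}\le2Ke^{-N}\le0.01$. Therefore, whenever the verifier is correct,
$$\mathbb P(\text{an exit occurs in the truncated game})\ge0.07.\tag{5}$$

### B.3 Proof of Theorem 1

By adding label noise, we may assume that $1/\delta$ is an integer. Use the parity family with
$$k=\ell+1,\qquad N\ge\max\{n,2^k/\delta\},\qquad \gamma=\frac c{4N},\qquad T=\frac N\gamma,\qquad m=2kT.$$
Then $\tau\ge N$ and $T\le4N^3$.

**Step 1: building the verifier.** Draw $G_1,\dots,G_T$ independently and uniformly. For each $t$, draw a list of $n_0=\lceil8\delta^{-2}\ln(100Tm^k)\rceil$ sets from $\mu_{G_t}^1$. The verifier accepts $(t,I)$ if $|I|=k$ and the average of $-(-1)^{|S\cap I|}$ over list $t$ is at least $\delta/2$.

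This average has mean $\delta$ for $I=G_t$, and mean $0$ for every other $k$-set. By Hoeffding's inequality and a union bound, the verifier is correct with probability at least $0.99$.

**Step 2: hybrid games.** For $0\le l\le T$, define the game $\mathsf W_l$ as follows. Episodes start at a public state, continue to a public state with probability $q$ at each step, and otherwise become null. There are no keyed states and no rewards.

- For $t\le l$, list $t$ is drawn from $\mu_{G_t}^1$, and the set shown at step $t$ is drawn from $\mu_{G_t}^{\min\{\lambda_{t-1},1\}}$.
- For $t>l$, both are uniform.

Write $\mathbb P_l$ for probability in $\mathsf W_l$. Up to the first exit, $\mathsf W_T$ is the truncated game.

At a public state at step $t$ of episode $e$, the learner selects an index $a_{e,t}\in\{0,\dots,m\}$. Call it a *hit* if $a_{e,t}\in G_t$. The value $z_t$ is at most the number of hits in the episode, so an exit requires at least $N$ hits.

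Let $p_{e,r}$ be the probability in $\mathsf W_T$ that episode $e$ has at least $r$ hits. By (5) and Step 1,
$$\sum_{e\le K}p_{e,N}>0.06.\tag{6}$$

**Step 3: a family of tests.** A test receives an index $j^\circ$ and $n_0+K$ subsets of $[m]$, from one of two distributions.

- *Planted:* $G$ is a uniform $k$-set, $j^\circ$ is uniform in $G$, and the sets are independent draws from $\mu_G^1$.
- *Null:* $j^\circ\in[m]$ and the sets are all independent and uniform.

A test of *level* $l$ draws $G_1,\dots,G_{l-1}$ itself and simulates the learner, using uniform sets at all steps after $l$. It fills list $l$ with input sets. At step $l$ of an episode, it shows a fresh input set with probability $\min\{\lambda_{l-1},1\}$, and a uniform set otherwise.

This simulation is possible because $\lambda_{l-1}$ depends only on the keys that the test knows. Since $\mu_G^\lambda=\lambda\mu_G^1+(1-\lambda)\mu_G^0$, a planted input produces $\mathsf W_l$ and a null input produces $\mathsf W_{l-1}$.

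Let $E_{e,t,r}$ be the event that episode $e$ is at a public state at step $t$ with exactly $r$ earlier hits. For each $e$, $t$ and $r<N$, we use the level-$l$ tests that accept on the following events:

- (a) $E_{e,t,r}$, for $t\le l$;
- (b) $E_{e,t,r}\cap\{a_{e,t}\in G_t\}$, for $t<l$;
- (c) $E_{e,l,r}\cap\{a_{e,l}=j^\circ\}$.

None of these requires knowing $G_l$. There are polynomially many tests, and each runs in polynomial time. The *advantage* of a test is the absolute difference between its acceptance probabilities on planted and null inputs.

**Step 4: some test has advantage above $\alpha=1/(600KT^2)$.** Suppose not, and fix $E=E_{e,t,r}$. The tests (b) at levels $t+1,\dots,T$ give
$$\mathbb P_T(E,\ a_{e,t}\in G_t)\le\mathbb P_t(E,\ a_{e,t}\in G_t)+T\alpha .$$
The test (c) at level $t$ accepts a planted input with probability $\mathbb P_t(E,\ a_{e,t}\in G_t)/k$. It accepts a null input with probability at most $\mathbb P_{t-1}(E)/m$. Hence
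$$\mathbb P_t(E,\ a_{e,t}\in G_t)\le\frac km\,\mathbb P_{t-1}(E)+k\alpha .$$
The tests (a) at levels $t,\dots,T$ give
$$\mathbb P_{t-1}(E)\le\mathbb P_T(E)+T\alpha\le p_{e,r}+T\alpha.$$
Now sum over the step $t$ at which hit number $r+1$ occurs. Since $Tk/m=1/2$ and $k\le T$,
$$p_{e,r+1}\le\tfrac12p_{e,r}+3T^2\alpha .$$
It follows that $\sum_ep_{e,N}\le K(2^{-N}+6T^2\alpha)\le0.02$, which contradicts (6).

**Step 5: recovering the parity.** For $i\in[n]$, form a test input from fresh examples as follows.

1. In each example, replace bit $i$ by an independent uniform bit.
2. Pad with uniform bits to length $m-1$, and append the complement of the label.
3. Apply one uniformly random permutation of $[m]$ to the whole batch, and let $j^\circ$ be the position of the label.

If $i\notin I^\star$, this input is exactly planted, with $G$ the image of $I^\star\cup\{m\}$. If $i\in I^\star$, the label is independent of the other bits, and the input is exactly null.

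Estimate every acceptance probability to within $\alpha/5$, both on these inputs and on null inputs. With high probability, some pair of estimates differs by more than $\alpha/2$ exactly when $i\notin I^\star$. This recovers $I^\star$ in time $\mathrm{poly}(N)$. ∎

If only a lower bound on $\delta$ is known, one can try all values on a sufficiently fine inverse-polynomial grid and check the resulting candidates on fresh examples.

### B.4 Proof of Theorem 2

We use two published results.

- If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability bounded below by a positive constant, then $\mathsf{NP}=\mathsf{RP}$ (Valiant and Vazirani, 1986).
- Given $n'$ distinct points of $\mathbb F_p^2$, one can list in time $\mathrm{poly}(n',p)$ all polynomials of degree at most $N$ that pass through more than $2\sqrt{Nn'}$ of them (Sudan, 1997; Guruswami and Sudan, 1999).

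**Step 1: encoding the assignment.** Take a formula on $N$ variables with a unique satisfying assignment $w$. Use the subset family with
$$k=N,\qquad \gamma=\frac1{64N^3},\qquad T=64N^4.$$
Then $\tau\ge16N^2=2\sqrt T$.

Choose a prime $p\in(NT,2NT]$, and identify $[m]$ with $[N]\times\mathbb F_p$. With $f_w(X)=\sum_iw_iX^{i-1}$, define
$$G_t=\big\{\big(l,\ f_w((t-1)N+l)\big):l\in[N]\big\}.$$

On input $(t,I)$, the verifier checks that $I$ has exactly one element for each $l$, and interpolates a polynomial of degree less than $N$. It accepts if the coefficients form a satisfying assignment, and in that case it outputs all the keys. This circuit is built from the formula alone. By Lemma 2, so are the feature circuits and the argmax oracle.

**Step 2: simulating the truncated game.** Public states are described by the learner's past choices, so the game can be simulated without $w$. After each choice $I_t$, do the following.

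1. Run the verifier on $(t,I_t)$.
2. Run the list decoder on the points $((j-1)N+l,\ b)$, for $j\le t$ and $(l,b)\in I_j$, from the current episode. Test whether any candidate gives a satisfying assignment.

Stop as soon as $w$ is found.

**Step 3: every exit reveals $w$.** A vector that is not plain requires $I_t=G_t$, which the verifier detects. If instead $\lambda_t>1$, then
$$\sum_{j\le t}|I_j\cap G_j|\ge Nz_t>N\tau\ge2\sqrt{N\cdot NT}.$$
There are at most $NT$ points, so the decoder lists $f_w$. By (5), the simulation finds $w$ in polynomial time with probability at least $0.07$. ∎

## C Analysis for Offline Robust RL

### C.1 Proof of Proposition 1

Let $\Pi_h$ be the projection onto the orthogonal complement of the features observed at step $h$. Let $\underline r_h(s,a)$ be the minimum of $\phi_h(s,a)^\top\theta$ over all $\theta$ of norm at most $\sqrt d$ that fit the observed rewards. Then
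$$r_h-2\sqrt d\,\|\Pi_h\phi_h\|_2\le\underline r_h\le r_h.$$
Let $\widehat\pi$ be an optimal robust policy for the rewards $\underline r$. By Jensen's inequality and Assumption 3,
$$V^{\star,\rho}-V^{\widehat\pi,\rho}\le2\sqrt d\,\sup_P\sum_h\mathbb E_{\pi^\star,P}\|\Pi_h\phi_h\|_2\le2\sqrt{dC}\sum_h\sqrt{\mathbb P_{\pi^{\mathrm b},P^0}(\Pi_h\phi_h\ne0)} .$$
Among $K+1$ vectors, at most $d$ lie outside the span of the others. By exchangeability, each probability on the right has expectation at most $d/(K+1)$. A second application of Jensen's inequality completes the proof. ∎

### C.2 Proof of Theorem 3

The uncertainty set around a fair $\pm1$ coin consists of the coins with mean in $[-\beta,\beta]$, for a constant $\beta=\beta(D,\rho)\in(0,1]$. Deterministic transitions cannot be perturbed.

By Håstad (2001), given a graph with $m$ edges and a number $\kappa\in[m/2,m]$, it is NP-hard to distinguish the following cases:

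- **No:** every cut has at most $\kappa$ edges.
- **Yes:** some cut has at least $\kappa+m/40$ edges.

Parallel edges are allowed. We assume that $m$ is large and that none of the $n$ vertices is isolated. Let $\Gamma\in\mathbb Z^{m\times n}$ be the signed incidence matrix. For $\chi\in\{\pm1\}^n$, the norm $\|\Gamma\chi\|_1$ is twice the size of the cut $\chi$.

**Step 1: the instance.** Set $N=m^2$, $\nu=\beta/160$ and $\eta=2^{-m}$. Using a fixed rational approximation of $\beta$, choose an integer $R$ with
$$2\beta N\kappa+2\nu Nm\le R\le2\beta N\kappa+4\nu Nm.$$
Let $W=1+2Nm+R\le6Nm$, and fix a rational $\Delta\in[\beta/1000,\beta/960]$.

The action set is $\{0,\pm e_1,\dots,\pm e_m\}$. The states are a start state, an absorbing *safe* state, and *positions* $x\in\mathbb Z^m$. An episode has three parts, with $H=1+nN+R$.

1. At the start state, action $0$ leads to the safe state. Every other action leads to position $0$.
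2. For each vertex $i$ there are $N$ *coin steps*. Each moves $x$ to $x\pm\Gamma e_i$, with equal nominal probabilities.
3. There are $R$ *control steps*. In each, action $a$ moves $x$ to $x+a$.

At step $h$, the state space contains the safe state and all positions with $\|x\|_1\le W_h$. Here $W_1=1$, and $W_{h+1}-W_h$ is the largest $\ell_1$ length of a move at step $h$. Positions do not move at step 1. Thus $W_{H+1}=W$.

The safe state has feature $(1,0,0)/\sqrt2$. A position has feature $(0,1,\tilde x/W)/\sqrt2$, where $\tilde x=x+a$ at control steps and $\tilde x=x$ otherwise. At the start state, action $0$ has feature $(1,0,0)/\sqrt2$, and the other actions have feature $\phi^0=(0,1,0)/\sqrt2$.

Rewards are paid only at step $H$. The safe state pays $1/2-\Delta$, and a position pays
$$\frac12-\frac{\omega^\top\tilde x}{2W}.$$
In the No case, $\omega=0$. In the Yes case, $\omega=\mathrm{sign}(\Gamma\chi)$ for a maximum cut $\chi$. The rewards lie in $[0,1]$ and are linear, with parameter norm at most $\sqrt d$. Only $\omega$ depends on the answer.

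**Step 2: Assumptions 1 and 2.** Let $\theta=(b_0,b_1,\vartheta)$. The function $\sqrt2\max_a\phi_{h+1}^\top\theta$ equals $b_0$ at the safe state and $b_1'+\vartheta^\top x/W$ at position $x$. Here $b_1'=b_1+\|\vartheta\|_\infty/W$ if $h+1$ is a control step, and $b_1'=b_1$ otherwise.

At a coin step for vertex $i$, the robust backup is therefore linear, with parameter
$$\big(b_0,\ b_1'-\beta|\vartheta^\top\Gamma e_i|/W,\ \vartheta\big).$$
At the other steps its parameter is $(b_0,b_1',\vartheta)$. The safe state and the positions $0,e_1,\dots,e_m$ are present at every step, so Assumption 2 holds with $B=3W\sqrt d$.

**Step 3: the first action decides the cut problem.** In the No case, entering position $0$ has robust value $1/2$, which exceeds the safe value by $\Delta$.

In the Yes case, give each coin of vertex $i$ the mean $\beta\chi_i$. Whatever the agent does afterwards, its final position satisfies
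$$\mathbb E[\omega^\top\tilde x]\ge\beta N\|\Gamma\chi\|_1-R\ge\beta Nm/40.$$
So entering has robust value at most $1/2-\beta/480\le1/2-2\Delta$.

Take $\epsilon=\beta/4000\le\Delta/4$. With probability at least $3/4$, an $\epsilon$-optimal policy enters in the No case and goes to the safe state in the Yes case.

**Step 4: concentration.** Let $Y\in\mathbb Z^n$ collect the coin sums, so that the control steps begin at position $\Gamma Y$. Under any kernel in the uncertainty set, let $\bar Y\in[-\beta N,\beta N]^n$ collect the sums of the conditional means.

By Azuma's inequality, $\|Y-\bar Y\|_\infty\le\nu N$ except with probability $2ne^{-\nu^2N/2}\le\eta$. On this event, two bounds hold.

- Under $P^0$, in either case, $\|\Gamma Y\|_1\le2\nu Nm\le R-2$.
- Under any kernel in the set, in the No case, convexity gives $\|\Gamma Y\|_1\le2\beta N\kappa+2\nu Nm\le R$.

To *cancel* means to move the first nonzero coordinate one unit toward zero, or to stay put at $0$. In the No case, let $\pi^\star$ enter and cancel at every control step. It is optimal, and it ends at $0$ with probability at least $1-\eta$ under every kernel in the set. In the Yes case, $\pi^\star$ goes to the safe state.

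**Step 5: the behavior policy.** The policy $\pi^{\mathrm b}$ enters with probability $1/2$. It then cancels at every control step except one, $j\in[R]$, where it plays a uniformly random action. The index $j$ equals $R$ with probability $\eta$, and is otherwise uniform on $[R-1]$.

The random action costs at most two steps. By Step 4, a trajectory that enters ends at $0$ with probability at least $1-2\eta$.

**Step 6: Assumption 3.** Write $\Sigma_h^\star$ and $\Sigma_h^{\mathrm b}$ for the two second-moment matrices. In the Yes case, $\Sigma_h^\star\preceq2\Sigma_h^{\mathrm b}$ for all $h$. The same holds at step 1 in the No case. It remains to treat the later steps in the No case.

*Coin steps.* The feature is a fixed linear image of $(1,Y')$, where $Y'$ collects the coin sums so far. Let $N_i$ be the number of coins already tossed for vertex $i$. Under $P^0$, the vector $(1,Y')$ has second moment $\Lambda=\mathrm{diag}(1,N_1,\dots,N_n)$.

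Since $|Y_i'|\le N_i$, the Cauchy–Schwarz inequality gives $(1,Y')(1,Y')^\top\preceq H\Lambda$ for every possible $Y'$. Hence $\Sigma_h^\star\preceq2H\Sigma_h^{\mathrm b}$.

*Control steps.* At position $x$, a uniformly random action gives
$$\mathbb E(\phi^\top\theta)^2=\frac12\Big(b_1+\frac{\vartheta^\top x}W\Big)^2+\frac{\|\vartheta\|_2^2}{(2m+1)W^2}\ge\frac{b_1^2+\|\vartheta\|_2^2}{9mW^2},$$
where we used $\|x\|_2\le W$. Let $\Pi$ be the projection onto the last $m+1$ coordinates.

Each control step before the last is the random one with probability at least $1/(2R)$. At such a step,
$$\Sigma_h^\star\preceq\Pi\preceq36mRW^2\,\Sigma_h^{\mathrm b}.$$
At the last step we have $\eta\Pi\preceq18mW^2\Sigma_H^{\mathrm b}$ and $\phi^0\phi^{0\top}\preceq4\Sigma_H^{\mathrm b}$. By Step 4,
$$\Sigma_H^\star\preceq\phi^0\phi^{0\top}+\eta\Pi\preceq(4+18mW^2)\,\Sigma_H^{\mathrm b}.$$
So Assumption 3 holds with $C=36mRW^2=\mathrm{poly}(m)$.

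**Step 7: finishing up.** Generate $K=\mathrm{poly}(m)$ trajectories of $\pi^{\mathrm b}$ using $\omega=0$. The true rewards differ from these only if a trajectory ends at a nonzero position. By Step 5, the simulated dataset is within TV distance $2K\eta=o(1)$ of the true one.

Run the learner on this dataset and sample the first action of its policy. By Step 3, this decides the cut problem with probability at least $0.9\cdot3/4-o(1)>2/3$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎
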